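\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\T}{^{\top}}

\begin{document}

\title[Consecutive eigenvalues in linear work]{On computing $m^{1-\gamma}$ consecutive eigenvalues of a symmetric tridiagonal matrix to accuracy $m^{-c}$ in $O(m)$ expected arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a positive definite tridiagonal matrix $A$ of order $m$, the traces of $A^{-1}$ and $A^{-2}$ yield lower bounds on the smallest eigenvalue in $O(m)$ work. Even the best of them, Laguerre's bound, can be too small by a factor of order $\sqrt m$. We show that far more can be obtained for the same order of work. Fix $c>0$ and $0<\gamma<1$, and count operations in exact real arithmetic with square roots. First, a deterministic algorithm gives lower bounds on each of the $m^{1-\gamma}$ smallest eigenvalues of $A$, with relative error at most $m^{-c}$, in $O(m)$ operations altogether. Second, for any real symmetric tridiagonal matrix $T$, any $m^{1-\gamma}$ consecutive eigenvalues can be computed to within $m^{-c}\|T\|_2$ by a randomized algorithm that is always correct and uses $O(m)$ operations in expectation. The implied constants depend only on $c$ and $\gamma$, and not on eigenvalue gaps or the condition number. The order $m$ is optimal, and the first result is false for $\gamma=0$.
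\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a real symmetric tridiagonal matrix of order $m\ge2$, with eigenvalues $\lambda_1(T)\ge\dots\ge\lambda_m(T)$. We ask how much of its spectrum can be determined in $O(m)$ work, and how accurately. An important special case is the positive definite matrix $A=BB\T$, where $B$ is nonsingular and bidiagonal. Its eigenvalues are the squared singular values of $B$.

Work of order $m$ is what it takes to read the matrix, to solve one linear system, or to perform one step of the dqds algorithm \cite{FP}. It is therefore the natural budget for a condition estimate or a shift, and both require a lower bound on $\lambda_m(A)$.

The bounds built from traces of inverse powers fit this budget \cite{YKY}. Yamamoto \cite{Y} proved that Laguerre's bound is the best one obtainable from $\Tr(A^{-1})$ and $\Tr(A^{-2})$, and he determined how far it can lie from $\lambda_m(A)$. His formula shows that, for even $m$, the ratio of the bound to the eigenvalue can approach $2/(1+\sqrt{m-1})$. No fixed number of traces keeps this ratio away from zero \cite{AOSS}. Methods that guarantee accuracy $\epsilon$ have higher cost bounds. Bisection uses $O(m\log(1/\epsilon))$ operations per eigenvalue \cite{P}, and the dqds variant of Li, Gu and Parlett \cite{LGP} uses $O(m\log(m/\epsilon))$ per singular value. Fast divide-and-conquer methods \cite{BP,CR,R,S} find the whole spectrum in $m$ operations times factors logarithmic in $m$ and $1/\epsilon$. For $\epsilon=m^{-c}$ with arbitrary fixed $c$, we know of no published worst-case bound below order $m\log m$, even for one eigenvalue.

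We consider two questions. The first is whether the gap found in \cite{Y} is unavoidable in $O(m)$ work. It is not. For fixed $c>0$ and $0<\gamma<1$, Theorem \ref{T:small} gives lower bounds with relative error $m^{-c}$ on all of the $m^{1-\gamma}$ smallest eigenvalues of a positive definite tridiagonal matrix, in $O(m)$ deterministic operations in total. The second question is whether this is peculiar to the end of the spectrum. Theorem \ref{T:slice} shows that any $m^{1-\gamma}$ consecutive eigenvalues of $T$ can be found to within $m^{-c}\|T\|_2$ in $O(m)$ expected operations, using random sampling. For instance, the middle $m^{0.99}$ eigenvalues, to within $m^{-100}\|T\|_2$, cost on average a constant multiple of one tridiagonal solve.

An operation here is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. In Section 4 we also draw uniformly random indices at unit cost. Rounding of the data to integers is not allowed. Implied constants may depend on $c$ and $\gamma$, but never on the entries of the matrix. We make no claim about floating-point arithmetic.

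Both results come from a linear-time compression of the inverse of a tridiagonal matrix. To each range of consecutive indices we attach a $2\times2$ Gram determinant. Where it is small, the range can be replaced by a few Krylov vectors. Where it is large, the eigenvectors of interest must decay, apart from a limited number of places that can be found in one sweep. The ingredients have precedents. Partitions defined by this determinant are used for canonical systems by Langer, Reiffenstein and Woracek \cite{LRW}. Projection onto local subspaces is the idea of substructuring \cite{BS,BL}. Decay in a spectral gap is classical \cite{DMS}, although the classical rate deteriorates with the norm of the matrix, and we need one that does not. Nakatsukasa \cite{N} converts decay into eigenvalue bounds by differentiation, as we do, and the eigensolver \cite{DWC} also exploits localization. Our sampling step follows the selection algorithm of Floyd and Rivest \cite{FR}.

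Section 2 constructs the compressed matrix. Section 3 applies it to the smallest eigenvalues and discusses optimality. Section 4 treats an arbitrary part of the spectrum, and Section 5 concludes.

\section{A small matrix that reproduces the large eigenvalues of $A^{-1}$}
In this section $A$ is a nonsingular symmetric tridiagonal matrix, not necessarily definite. We assume that it is unreduced, meaning that no entry next to the diagonal vanishes, so its eigenvalues are simple. We also assume that
\begin{equation}\label{few}
A\text{ has at most $r$ eigenvalues in }[-1,1].
\end{equation}
The construction has two parameters: a fixed integer $q\ge2$, and a number $\eta\le1/16$ whose reciprocal is a positive integer. Constants in this section depend only on $q$.

For any symmetric $X$, $\lambda_j(X)$ is the $j$th largest eigenvalue, and $\|\cdot\|$ is the 2-norm. A \emph{segment} is a set $J$ of consecutive indices. We write $x_J$ and $X_J$ for the corresponding subvector and principal submatrix.

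\subsection{The structure of the inverse}
Put $G=A^{-1}$. Let $u$ solve the first $m-1$ equations of $Au=0$ with $u_1=1$, and let $v$ be the first column of $G$. Three-term recurrences give both vectors in $O(m)$ operations. Column $j$ of $G$ satisfies the first $j-1$ homogeneous equations and begins with $v_j$. This gives the well-known representation
\begin{equation}\label{gen}
G_{ij}=G_{ji}=u_iv_j\qquad(i\le j).
\end{equation}
For a segment $J$, define $\omega(J)\ge0$ by
\begin{equation}\label{omega}
\omega(J)^2=\|u_J\|^2\|v_J\|^2-(u_J\T v_J)^2=\sum_{i,j\in J,\ i<j}(u_iv_j-u_jv_i)^2 .
\end{equation}
If $\omega(J)$ is small, then $G_J$ is nearly of rank two. Indeed,
\begin{equation}\label{split}
G_J=\tfrac12(u_Jv_J\T+v_Ju_J\T)+E_J,\qquad \|E_J\|\le\omega(J),
\end{equation}
because $E_J$ is symmetric, has zero diagonal, and has the entries $\frac12(u_iv_j-u_jv_i)$ for $i<j$. If $\omega(J)$ is large, then a vector can be cut off inside $J$ at the price of a controlled residual.

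\begin{Lem}\label{L:cut}
Let $J,K,J'$ be adjacent segments, in this order, with $\omega(J),\omega(J')\ge\eta$. Let $x\in\mathbb R^m$ and $f=Ax$. There is a vector $z$ supported in $J\cup K\cup J'$ such that $z_K=x_K$ and
\[
\|Az\|^2\le\|f_K\|^2+\bigl(\eta^{-1}\|x_J\|+2\|f_J\|\bigr)^2+\bigl(\eta^{-1}\|x_{J'}\|+2\|f_{J'}\|\bigr)^2 .
\]
\end{Lem}
\begin{proof}
Let $b$ be the last index of $J$, and put
\[
y_1=\sum_{j>b}v_jf_j,\qquad y_2=\sum_{j\le b}u_jf_j .
\]
Let $g$ be the solution of least norm of $u_J\T g=y_2$, $v_J\T g=-y_1$. Inverting the Gram matrix of $u_J$ and $v_J$, we find
\[
\|g\|^2=\frac{y_2^2\|v_J\|^2+2y_1y_2\,u_J\T v_J+y_1^2\|u_J\|^2}{\omega(J)^2}=\frac{\|y_1u_J+y_2v_J\|^2}{\omega(J)^2}.
\]
Since $x=Gf$, for $i\in J$ we have
\[
x_i=y_1u_i+y_2v_i+\sum_{i<j\le b}(u_iv_j-u_jv_i)f_j .
\]
By \eqref{omega} and the Cauchy--Schwarz inequality, $\|y_1u_J+y_2v_J\|\le\|x_J\|+\omega(J)\|f_J\|$. Therefore $\|g\|\le\eta^{-1}\|x_J\|+\|f_J\|$.

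Let $\hat f$ equal $0$ to the left of $J$, $g$ on $J$, and $f$ to the right of $J$, and put $\hat x=G\hat f$. To the left of $J$, \eqref{gen} gives $\hat x_i=u_i(v_J\T g+y_1)=0$. To the right of $J$, it gives $\hat x_i-x_i=v_i(u_J\T g-y_2)=0$.

Construct $g'$ and $\hat x'$ from $J'$ in the same way, and put $z=\hat x-\hat x'$. This vector has the required support and equals $x$ on $K$. The vector $Az$ equals $g$ on $J$, $f_K$ on $K$, $f_{J'}-g'$ on $J'$, and zero elsewhere. The inequality follows.
\end{proof}

\subsection{Removal of rows and columns}
We make two sweeps through the indices, each in $O(m)$ operations.

The first sweep uses the pentadiagonal matrix $P=A^2-I$. Run the $LDL\T$ factorization of $P$ until a nonpositive pivot appears, say at index $j$. \emph{Mark} the indices $j,j+1,j+2$, as far as they exist. Then start afresh on the principal submatrix of $P$ that begins at $j+3$, and continue in this way to the end.

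Each stop shows that $z\T Pz\le0$ for some $z\ne0$ supported between the preceding start and $j$. Vectors from different stops are $P$-orthogonal, since their supports are at distance at least three. Hence the number of stops is at most the number of nonpositive eigenvalues of $P$, which is at most $r$ by \eqref{few}. On a segment without marked indices, $P$ is positive definite. Thus at most $3r$ indices are marked, and
\begin{equation}\label{free}
\|Az\|\ge\|z\|\quad\text{if $z$ is supported in a segment without marked indices.}
\end{equation}

The second sweep divides $\{1,\dots,m\}$ into segments called \emph{cells}. We extend the current cell one index at a time, updating the three inner products in \eqref{omega}, and close it as soon as $\omega>\eta$ or the index $m$ is reached. Every cell other than the last has $\omega>\eta$. Every cell has $\omega\le\eta$ once its last index is removed.

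Call a cell \emph{marked} if it contains a marked index or is the first or last cell. Put $h=2q\eta^{-4}$. We \emph{retain} the cells that are at most $h$ cells away from a marked cell, and denote the union of the other cells by $Z$. The number of retained cells is at most
\begin{equation}\label{count}
(3r+2)(2h+1)=O\bigl((r+1)\eta^{-4}\bigr).
\end{equation}

\begin{Lem}\label{L:decay}
If $|(Ax)_i|\le|x_i|/(1+\eta)$ for all $i$, then $\|x_Z\|^2\le\frac12\eta^q\|x\|^2$.
\end{Lem}
\begin{proof}
Let $K$ be a run of consecutive unmarked cells whose two neighbouring cells $J,J'$ are also unmarked. Take $z$ from Lemma \ref{L:cut}. By \eqref{free},
\[
\|x_K\|^2\le\|z\|^2\le\|Az\|^2\le\frac{\|x_K\|^2}{(1+\eta)^2}+(\eta^{-1}+2)^2\bigl(\|x_J\|^2+\|x_{J'}\|^2\bigr).
\]
We have $1-(1+\eta)^{-2}\ge\eta$ and $(\eta^{-1}+2)^2\le2\eta^{-2}$. Therefore
\begin{equation}\label{grow}
\|x_{J\cup K\cup J'}\|^2\ge(1+\eta^3/2)\,\|x_K\|^2 .
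\end{equation}
A maximal run of discarded cells has $h$ unmarked cells on each side, so we can apply \eqref{grow} to it $h$ times in succession. The enlarged runs are separated by marked cells and hence are disjoint. Summing over the runs gives $\|x\|^2\ge(1+\eta^3/2)^h\|x_Z\|^2$. By Bernoulli's inequality $(1+\eta^3/2)^{2\eta^{-3}}\ge2$, so
\[
(1+\eta^3/2)^h\ge2^{q/\eta}\ge(2/\eta)^q\ge2\eta^{-q}.\qedhere
\]
\end{proof}

Let $G'$ be the principal submatrix of $G$ on the retained cells.

\begin{Lem}\label{L:drop}
If $\lambda_j(G)\ge1+2\eta$, then $\lambda_j(G')\ge(1-\eta^q)\lambda_j(G)>1+\eta$.
\end{Lem}
\begin{proof}
For $0\le\theta\le1$, let $W$ be the diagonal matrix with entries $\theta$ on $Z$ and $1$ elsewhere. The function $\mu(\theta)=\lambda_j(W^{1/2}GW^{1/2})$ is continuous. For $\theta>0$ it is positive, by Sylvester's law of inertia. It is also a simple eigenvalue, because $W^{-1/2}AW^{-1/2}$ is unreduced tridiagonal, and so it is differentiable.

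Write the eigenvector as $W^{1/2}x$. Then $Wx=\mu Ax$. Differentiating this equation and multiplying by $x\T$ gives
\[
\frac{d}{d\theta}\log\mu=\frac{\|x_Z\|^2}{x\T Wx}.
\]
As long as $\mu\ge1+\eta$, the vector $x$ satisfies the hypothesis of Lemma \ref{L:decay}. Since $x\T Wx\ge\|x\|^2-\|x_Z\|^2$, the derivative then lies in $[0,\eta^q]$. Now
\[
e^{-\eta^q}\mu(1)\ge(1-\eta^q)\mu(1)\ge(1-\eta^2)(1+2\eta)>1+\eta .
\]
Hence $\mu$ cannot reach $1+\eta$ as $\theta$ decreases from $1$ to $0$, and $\mu(0)\ge(1-\eta^q)\mu(1)$. At $\theta=0$ the matrix is $G'$ with zero rows and columns inserted, so $\mu(0)=\lambda_j(G')$.
\end{proof}

\subsection{Projection onto local Krylov spaces}
The retained cells are few, but they may be long. Split each of them into its last index and the rest, and call the resulting nonempty segments \emph{pieces}. Every piece has $\omega\le\eta$. For each piece $J$, let the columns of $Q_J$ be an orthonormal basis of
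\[
\operatorname{span}\{E_J^iu_J,\ E_J^iv_J:\ 0\le i\le q\}.
\]
Let $Q$ be block diagonal with the blocks $Q_J$, and define $\widetilde G=Q\T G'Q$. The diagonal blocks of $\widetilde G$ are $C_J=Q_J\T G_JQ_J$, of order at most $2q+2$. If $J$ precedes $K$, the $(J,K)$ block is $\tilde u_J\tilde v_K\T$, where $\tilde u_J=Q_J\T u_J$ and $\tilde v_K=Q_K\T v_K$. We store $\widetilde G$ as the list of triples $(C_J,\tilde u_J,\tilde v_J)$.

By \eqref{gen} and \eqref{split}, running sums give the product of $G_J$ or $E_J$ with a vector in $O(|J|)$ operations. With the Gram--Schmidt process, the whole list therefore costs $O(m)$.

\begin{The}\label{T:compress}
Under the assumptions of this section, $\widetilde G$ has order $O((r+1)\eta^{-4})$ and is constructed in $O(m)$ operations. Whenever $\lambda_j(G)\ge1+2\eta$,
\[
(1-2\eta^q)\,\lambda_j(G)\le\lambda_j(\widetilde G)\le\lambda_j(G).
\]
The same holds with $-G$ and $-\widetilde G$ in place of $G$ and $\widetilde G$.
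\end{The}
\begin{proof}
The order follows from \eqref{count}, and the upper bound is Cauchy's interlacing theorem. Replacing $A$ by $-A$ changes neither the marks, the cells nor the subspaces, so the last assertion follows from the others. Put $\mu=\lambda_j(G')$ and $\mu_*=(1-\eta^q)\mu$. By Lemma \ref{L:drop}, $\mu_*\ge1$, and it remains to prove $\lambda_j(\widetilde G)\ge\mu_*$.

Let $\mathcal V$ be the direct sum of the spaces $\operatorname{span}\{u_J,v_J\}$ over all pieces, and let the columns of $V$ be an orthonormal basis of $\mathcal V$. By \eqref{gen} and \eqref{split}, $G'=F+E$, where $E=\bigoplus E_J$ has norm at most $\eta$ and $F$ is symmetric with range in $\mathcal V$. With $\Pi=QQ\T$ and $\widetilde E=\Pi E\Pi$, we have $\Pi G'\Pi=F+\widetilde E$. This matrix has the same nonzero eigenvalues as $\widetilde G$.

For $x\ge1$, define the positive definite matrices
\[
R(x)=V\T(xI-E)^{-1}V,\qquad \widetilde R(x)=V\T(xI-\widetilde E)^{-1}V .
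\]
The block of $F+E-xI$ on $\mathcal V^\perp$ is negative definite, and its Schur complement is $V\T FV-R(x)^{-1}$. Hence the number of eigenvalues of $F+E$ in $[x,\infty)$ equals the number of nonnegative eigenvalues of $V\T FV-R(x)^{-1}$. The same is true for $\widetilde E$ and $\widetilde R$. It is therefore enough to show that $\widetilde R(\mu_*)\succeq R(\mu)$ in the semidefinite order.

By the choice of $Q$, we have $\widetilde E^iV=E^iV$ for $0\le i\le q$. The Neumann series thus gives
\[
\|\widetilde R(\mu_*)-R(\mu_*)\|\le\frac2{\mu_*}\sum_{i>q}\eta^i\le\frac{4\eta^{q+1}}{\mu_*}\le\frac{\eta^q}{4\mu_*}.
\]
On the other hand,
\[
R(\mu_*)-R(\mu)\succeq\frac{\mu-\mu_*}{(\mu+\eta)(\mu_*+\eta)}\,I\succeq\frac{\eta^q}{4\mu_*}\,I .
\]
Together these prove $\widetilde R(\mu_*)\succeq R(\mu)$.
\end{proof}

\subsection{The eigenvalues of the small matrix}
We use the following theorem of Pan \cite{Pan}: if all zeros of a polynomial of degree $d\ge2$ lie in the unit disc, then they can all be approximated to within $2^{-\ell}$, from the coefficients, in $O(d\log^2d\,(\log^2d+\log\ell))$ arithmetic operations. We need relative accuracy for zeros of arbitrarily different sizes. It is obtained by the classical device, underlying Graeffe's method, of splitting a polynomial where the moduli of its zeros are far apart.

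\begin{Lem}\label{L:roots}
Let $n\ge2$, and let $f$ be a nonzero polynomial of degree at most $n$ with only real zeros. Its zeros, in increasing order, can be computed with relative error at most $2^{-n}$ in $O(n\log^4n)$ operations.
\end{Lem}
\begin{proof}
We may assume that $n$ is large and that zeros at the origin have been removed. Number the zeros so that $|\mu_1|\ge\dots\ge|\mu_d|>0$, and put $\pi_j=\mu_1\cdots\mu_j$. Let $e_j$ and $S_j$ be the elementary symmetric functions of the $\mu_i$ and of the $\mu_i^2$, respectively. They are read off from $f(x)$ and $f(x)f(-x)$. Since $\pi_j^2\le S_j\le2^n\pi_j^2$, the number $\rho_j=(S_j/S_{j-1})^{1/2}$ is within a factor $2^{n/2}$ of $|\mu_j|$.

Put $\vartheta=4^{-n}$ and $\Lambda=(16/\vartheta)^n$. Place cuts at $0$, at $d$, and at every $j$ with $\rho_j>\Lambda\rho_{j+1}$. At a cut of the last kind, $|\mu_{j+1}|\le2^n\Lambda^{-1}|\mu_j|$.

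Let $a<b$ be consecutive cuts and let $a\le j\le b$. A term of $e_j$ that omits an index $\le a$, or includes an index $>b$, has modulus at most $2^n\Lambda^{-1}|\pi_j|$. There are at most $2^n$ such terms. Hence $g(z)=\sum_{j=a}^b(-1)^{j-a}e_jz^{b-j}$ has degree $b-a$ and satisfies
\[
\Bigl|\frac{g(z)}{\pi_a}-\prod_{a<i\le b}(z-\mu_i)\Bigr|\le\Bigl(\frac\vartheta4\Bigr)^n\prod_{a<i\le b}(|z|+|\mu_i|)\qquad(z\in\mathbb C).
\]
Outside the discs $|z-\mu_i|<\vartheta|\mu_i|$, $a<i\le b$, we have $|z-\mu_i|\ge\frac\vartheta3(|z|+|\mu_i|)$. By Rouch\'e's theorem, each component of the union of these discs contains as many zeros of $g$ as centres. So the zeros of $g$ can be matched with $\mu_{a+1},\dots,\mu_b$ with relative error $O(n\vartheta)$.

Since there is no cut between $a$ and $b$, the moduli of these zeros are within a factor $2^{O(n^3)}$ of $\rho_{a+1}$. We scale them into the unit disc and apply Pan's theorem with $\ell=O(n^3)$. The cost is $O((b-a)\log^4n)$, and these costs sum to $O(n\log^4n)$. Finally we take real parts and sort. Sorting preserves the error bound, because the maps $x\mapsto x\pm2^{-n}|x|$ are increasing.
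\end{proof}

\begin{Lem}\label{L:solve}
If $\widetilde G$ has order at most $n$, its eigenvalues can be computed with relative error at most $2^{-n}$ in $O(n\log^4n)$ operations.
\end{Lem}
\begin{proof}
By Lemma \ref{L:roots}, it suffices to find the characteristic polynomial. Let $x$ be an indeterminate. Let $M$ be the part of $\widetilde G-xI$ belonging to the first few pieces, and stack the corresponding vectors $\tilde u_K$ into a vector $y$. Put $\varphi=\det M$, $t=y\T M^{-1}y$ and $\psi=t\varphi$. Initially $(\varphi,\psi)=(1,0)$. For the next piece $J$, put
\[
X=C_J-xI,\quad \alpha=\tilde u_J\T X^{-1}\tilde u_J,\quad\beta=\tilde u_J\T X^{-1}\tilde v_J,\quad\tau=\tilde v_J\T X^{-1}\tilde v_J .
\]
When $J$ is appended, the Schur complement of $M$ is $X-t\tilde v_J\tilde v_J\T$. Thus $\varphi$ is multiplied by $(1-t\tau)\det X$. By the Sherman--Morrison formula, $t$ becomes
\[
t+(\tilde u_J-t\tilde v_J)\T(X-t\tilde v_J\tilde v_J\T)^{-1}(\tilde u_J-t\tilde v_J)=\alpha+\frac{t(1-\beta)^2}{1-t\tau}.
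\]
In other words, the column $(\varphi,\psi)\T$ is multiplied by
\[
\det X\begin{pmatrix}1&-\tau\\ \alpha&(1-\beta)^2-\alpha\tau\end{pmatrix}.
\]
Up to sign, the products of $\det X$ with $\alpha$, $\beta$, $\tau$ and $\alpha\tau-\beta^2$ are determinants of $X$ bordered by $\tilde u_J$, $\tilde v_J$ or both. So the entries of this matrix are polynomials of degree at most $2q+2$, computable in $O(1)$ operations. Multiplying all the matrices along a balanced tree, with the fast Fourier transform, gives $\det(\widetilde G-xI)$ in $O(n\log^2n)$ operations.
\end{proof}

\section{Sharp lower bounds on the smallest eigenvalues}
We first compute the eigenvalues in an interval that is known to contain few of them. We then find such an interval at the bottom of the spectrum. A \emph{Sturm count} gives the numbers of eigenvalues above, at and below a point in $O(m)$ operations \cite{P}. We write $\nu(x)$ for the number above $x$.

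In the remaining proofs we assume that $m$ is sufficiently large. For bounded $m$, it is enough to apply Lemma \ref{L:roots} to the characteristic polynomial, shifted if necessary.

\begin{Lem}\label{L:window}
Fix $c>0$ and $0<\gamma<1$, and put $\eta=1/\lceil m^{\gamma/8}\rceil$. Let $T$ be an unreduced symmetric tridiagonal matrix with $O(m^{1-\gamma})$ eigenvalues in a given interval $[s-\delta,s+\delta]$, $\delta>0$. Each of the following can be done deterministically in $O(m)$ operations.
\begin{enumerate}
\item[(a)] If $s$ is not an eigenvalue, approximate every $\lambda_k(T)$ with $|\lambda_k(T)-s|\le(1-2\eta)\delta$ to within $m^{-c}|\lambda_k(T)-s|$.
\item[(b)] Approximate every $\lambda_k(T)$ in the interval to within $m^{-c}\delta$.
\end{enumerate}
In both cases the indices $k$ are found as well.
\end{Lem}
\begin{proof}
(a) Apply Theorem \ref{T:compress} to $A=(T-sI)/\delta$ with $q=\lceil8(c+1)/\gamma\rceil$, so that $\eta^q\le m^{-c-1}$. The order of $\widetilde G$ is at most some $n=\Theta(m^{1-\gamma/2})$. Hence Lemma \ref{L:solve} costs $O(m)$.

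Sturm counts identify the indices in question. If $\lambda_k(T)>s$, then $\delta/|\lambda_k(T)-s|$ equals $\lambda_j(G)$ with $j=\nu(s)-k+1$. If $\lambda_k(T)<s$, it equals $\lambda_j(-G)$ with $j=k-\nu(s)$. This number is at least $(1-2\eta)^{-1}\ge1+2\eta$, so we obtain it with relative error at most $2\eta^q+2^{-n}\le3m^{-c-1}$. Taking reciprocals proves (a).

(b) We first find a point $s'\in[s,s+\eta\delta]$ that is not an eigenvalue. If $s$ is not one, take $s'=s$. Otherwise the three-term recurrence, taken modulo $t^4$, gives in $O(m)$ operations
\[
\det((s+t)I-T)=c_1t+c_2t^2+c_3t^3+\cdots,\qquad c_1\ne0 .
\]
The sum of $(\lambda-s)^{-2}$ over the other eigenvalues $\lambda$ is $S=(c_2/c_1)^2-2c_3/c_1$. They are therefore at distance at least $S^{-1/2}$ from $s$, and we take $s'=s+\min\{\eta\delta,\frac12S^{-1/2}\}$.

Apply (a) with centre $s'$ and radius $(1-\eta)\delta$. This covers every eigenvalue within $(1-4\eta)\delta$ of $s$. The rest lie in two end intervals of radius $2\eta\delta$. These again contain $O(m^{1-\gamma})$ eigenvalues, and we treat them in the same way. We stop at the first depth $d$ with $(2\eta)^d\le m^{-c}$, and there use the midpoints as approximations. The depth $d$ is bounded in terms of $c$ and $\gamma$, and (a) is used fewer than $2^d$ times.
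\end{proof}

\begin{The}\label{T:small}
Fix $c>0$ and $0<\gamma<1$. Given a symmetric positive definite tridiagonal matrix $A$ of order $m$ and an integer $1\le p\le m^{1-\gamma}$, a deterministic algorithm computes numbers $L_k$ with
\[
(1-m^{-c})\,\lambda_k(A)\le L_k\le\lambda_k(A)\qquad(m-p<k\le m)
\]
in a total of $O(m)$ exact operations. The implied constant depends only on $c$ and $\gamma$.
\end{The}
\begin{proof}
Put $\epsilon=m^{-c-1}$. The trace of $A^{-1}$ is found in $O(m)$ operations from the two lowest coefficients of the characteristic polynomial. Replace each zero entry next to the diagonal by $\epsilon/(2\Tr(A^{-1}))$. The perturbation has norm at most $\epsilon\lambda_m(A)$, so it changes each eigenvalue by a relative amount at most $\epsilon$. We continue with this unreduced positive definite matrix, still called $A$.

Let $w=\lceil m^{\gamma/3}\rceil$, and delete the rows and columns whose indices are multiples of $w+1$. The remaining matrix $A'$ is a direct sum of blocks of order at most $w$. Collect the blocks into groups of $w$, the last group possibly being smaller. There are $\Theta(m/w^2)$ groups, and thus at least $p$.

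Let $C$ be the direct sum of the blocks in one group, and let $z$ be its smallest eigenvalue. Then
\[
1/\Tr(C^{-1})\le z\le w^2/\Tr(C^{-1}).
\]
Any interval $[a,b]$ containing $z$ can be shortened by a factor $w$ as follows. Put $d=(b-a)/w$ and $x=b-d$. Visit the blocks of the group in turn. While the current block has an eigenvalue less than $x$, decrease $x$ by $d$. Since $z\ge a$, there are fewer than $w$ decreases in all, and at the end $x\le z\le x+d$. This takes at most $2w$ Sturm counts on single blocks, hence $O(w^2)$ operations. A bounded number of such rounds gives $\hat z$ with $\hat z\le z\le(1+\epsilon)\hat z$. The cost for all groups is $O(m)$.

Sort the numbers $\hat z$, which costs $O(m)$ because there are only $O(m/w^2)$ of them. Let $\beta$ be the $p$th smallest. Then $A'$ has at least $p$ eigenvalues not exceeding $(1+\epsilon)\beta$. By interlacing,
\begin{equation}\label{top}
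\lambda_{m-p+1}(A)\le(1+\epsilon)\beta .
\end{equation}
Fewer than $p$ groups have an eigenvalue less than $\beta$. By interlacing again, and because the eigenvalues of $A$ are simple, the number of them in $[-\beta,\beta]$ is at most
\[
(p-1)w^2+\frac m{w+1}+1=O(m^{1-\gamma/3}).
\]

We now use Lemma \ref{L:window} with $c+1$ and $\gamma/3$ in place of $c$ and $\gamma$. Part (a), with $s=0$ and $\delta=\beta$, gives the eigenvalues in $(0,\beta/2]$ with relative error at most $\epsilon$. Part (b) does the same for those in $[\beta/2,\beta]$. By \eqref{top}, any other wanted eigenvalue is approximated by $\beta$ with relative error at most $\epsilon$.

With respect to the original matrix, all relative errors are at most $3\epsilon$. Dividing the approximations by $1+3\epsilon$ gives lower bounds with relative error at most $6\epsilon\le m^{-c}$.
\end{proof}

\begin{Cor}
Fix $c>0$ and $0<\gamma<1$, and let $B$ be a nonsingular real bidiagonal matrix of order $m$. Lower bounds on its $\lfloor m^{1-\gamma}\rfloor$ smallest singular values, and an upper bound on $\|B\|\,\|B^{-1}\|$, can be computed with relative error at most $m^{-c}$ in $O(m)$ deterministic exact operations.
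\end{Cor}
\begin{proof}
Put $A=BB\T$ and $t=2\|A\|_\infty$, so that $\lambda_1(A)\le t-\lambda_1(A)\le3\lambda_1(A)$. Apply Theorem \ref{T:small}, with exponent $c+3$, to $A$ and to $tI-A$. The second application yields $U$ with $\lambda_1(A)\le U\le(1+3m^{-c-3})\lambda_1(A)$. The required bounds are $\sqrt{L_k}$ and $\sqrt{U/L_m}$.
\end{proof}

Finally, we check that Theorem \ref{T:small} cannot be improved in two respects.
\begin{itemize}
\item The order $m$ is necessary even for $p=1$. An algorithm that skips a diagonal entry of the identity matrix cannot distinguish it from a matrix in which that entry is arbitrarily small.
\item The theorem fails for $\gamma=0$ and $c=2$. Apply such an algorithm with $p=m$ to $\operatorname{diag}(x_1,\dots,x_m)$, and accept $x$ if its entries are positive and $|L_k-(m+1-k)|\le1/8$ for all $k$. For large $m$, every permutation of $(1,\dots,m)$ is accepted, and every accepted $x$ is within $1/4$ of a permutation in the maximum norm. So the accepted set has at least $m!$ connected components. By Ben-Or's theorem \cite{BO}, which allows square roots, deciding a subset of $\mathbb R^m$ with $N$ components takes $\Omega(\log N)-O(m)$ operations. Here that is $\Omega(m\log m)$.
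\end{itemize}

\section{Consecutive eigenvalues anywhere in the spectrum}
Lemma \ref{L:window} does not require definiteness. To reach the interior of the spectrum, we only need another way to find an interval with few eigenvalues. We obtain one by estimating $\nu$ from a random sample of diagonal blocks.

\begin{The}\label{T:slice}
Fix $c>0$ and $0<\gamma<1$. Given a real symmetric tridiagonal matrix $T$ of order $m$ and indices $1\le k\le k'\le m$ with $k'-k+1\le m^{1-\gamma}$, a randomized algorithm computes each of $\lambda_k(T),\dots,\lambda_{k'}(T)$ to within $m^{-c}\|T\|$. The output is always correct. For every input, the expected number of exact operations is $O(m)$, with a constant depending only on $c$ and $\gamma$.
\end{The}
\begin{proof}
We may assume $T\ne0$ and $\gamma\le1/5$. Scale $T$ so that $\|T\|_\infty=1/2$, whence $1/4\le\|T\|\le1/2$. Let $\epsilon$ be the largest power of $1/2$ not exceeding $m^{-c-1}$. Replace each zero entry next to the diagonal by $\epsilon/2$. The eigenvalues move by at most $\epsilon$, and the new $T$ is unreduced with spectrum in $(-1,1)$.

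Cut $T$ into $N=\lceil m/w\rceil$ diagonal blocks of order at most $w=\lceil m^{1/4}\rceil$. Let $\nu_i(x)$ be the number of eigenvalues of the $i$th block above $x$. Each cut removes a matrix with one positive and one negative eigenvalue, so $|\nu(x)-\sum_i\nu_i(x)|\le N$. Draw $M=\lceil m^{1/2}\rceil$ block indices $i_1,\dots,i_M$ independently and uniformly, and put
\[
\hat\nu(x)=\frac NM\sum_{l=1}^M\nu_{i_l}(x),\qquad D=m^{4/5}.
\]
The function $\hat\nu$ is nonincreasing, and one value costs $O(m^{3/4})$ operations. Each $N\nu_{i_l}(x)$ lies in $[0,2m]$. For fixed $x$, Hoeffding's inequality \cite{H} therefore gives
\[
\Pr\Bigl\{\Bigl|\hat\nu(x)-\sum_i\nu_i(x)\Bigr|>\frac D2\Bigr\}\le2\exp\Bigl(-\frac{MD^2}{8m^2}\Bigr)\le2\exp\bigl(-m^{1/10}/8\bigr).
\]
As $x$ varies, the vector $(\nu_i(x))_i$ takes at most $m+1$ values. Also $N\le D/2$. Hence, with probability at least $1/2$,
\begin{equation}\label{good}
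|\hat\nu(x)-\nu(x)|\le D\quad\text{for all }x .
\end{equation}

Consider the multiples of $\epsilon$ in $[-1,1]$. Let $a$ be the smallest one above $-1$ with $\hat\nu(a)<k'+D$. It exists because $\hat\nu(1)=0$. Let $b$ be the largest one below $1$ with $\hat\nu(b)\ge k-D$, or $b=-1$ if there is none. Bisection finds both in $O(m^{3/4}\log m)$ operations. If \eqref{good} holds, then, using $\nu(-1)=m$ and $\nu(1)=0$ in the boundary cases,
\begin{equation}\label{check}
\nu(a-\epsilon)\ge k',\qquad\nu(a)<k'+2D,\qquad\nu(b)\ge k-2D,\qquad\nu(b+\epsilon)<k .
\end{equation}
We test \eqref{check} with four Sturm counts on $T$, and draw a new sample if it fails. The expected number of samples is at most two.

Once \eqref{check} holds, all wanted eigenvalues lie in $(a-\epsilon,b+\epsilon]$. Those not exceeding $a$ are within $\epsilon$ of $a$, and those not less than $b$ are within $\epsilon$ of $b$. Sturm counts identify them. If any others remain, then $a<b$, and the number of eigenvalues in $[a,b]$ is at most
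\[
\nu(a)-\nu(b)+1\le k'-k+4D+1=O(m^{1-\gamma}).
\]
Lemma \ref{L:window}(b) gives them to within $m^{-c-1}$ in $O(m)$ operations. Including the initial perturbation, every error is at most $2m^{-c-1}\le m^{-c}/4$, as required.
\end{proof}

\section{Conclusion}
The looseness of the trace bounds comes from the information that they use, and not from the restriction to linear work. In exact arithmetic, for fixed $c>0$ and $0<\gamma<1$, $O(m)$ deterministic operations bound the $m^{1-\gamma}$ smallest eigenvalues of a positive definite tridiagonal matrix with relative error $m^{-c}$. With random sampling, $O(m)$ expected operations give any $m^{1-\gamma}$ consecutive eigenvalues of a symmetric tridiagonal matrix $T$ to within $m^{-c}\|T\|$.

These are asymptotic results with large constants, and we have not analysed rounding errors. It remains to be seen whether the compression has a stable form that would be useful for shifts in practice. The case of wider bands is also open, since Lemma \ref{L:cut} relies on the Gram matrix being of order two.

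\end{document}
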